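# Exact Optimality of Divergence-Regularized Multi-Agent Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Divergence regularization aims to keep the benefits of entropy regularization without changing the optimal policy. For the iteration behind divergence-regularized multi-agent actor-critic (DMAC), Su & Lu (2022) bound the loss of the limit by $\frac{\omega}{1-\gamma}\log|A|$, which is positive for every coefficient $\omega>0$. Convexity removes this bias when agents may correlate their actions, but it is not available for product policies. We prove that with product policies the bias is *exactly zero* for all $\omega$ below an explicit threshold. In the worst case, the threshold is asymptotically optimal as $\gamma\to1$ and is always optimal up to a factor polylogarithmic in $|A|$. The proof rests on a sharp, horizon-free lower bound on the loss of every non-optimal Nash equilibrium of a cooperative Markov game. When the bias vanishes, we also show that the policies of $n\ge2$ agents converge with loss $O(t^{-n/(n-1)})$, and that this exponent is optimal.

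## 1 Introduction

A regularizer makes policy improvement more stable, but it also changes the objective. DMAC (Su & Lu, 2022) addresses this in cooperative multi-agent reinforcement learning (MARL) by penalizing the divergence from a target policy that follows the learned policy. Its main theorem states that, from a uniform start, the value of the limit is within

$$B=\frac{\omega}{1-\gamma}\log|A|$$

of the optimal value. Here $\omega$ is the regularization coefficient, $\gamma$ is the discount factor, and $A$ is the joint action space. However, $B$ is also the standard error bound for plain entropy regularization (Geist et al., 2019). The theorem therefore does not show that moving the target removes any bias.

If each step optimizes over all joint distributions, the iteration is a proximal method for a linear program, and it is known to reach the optimum (Neu et al., 2017). In DMAC, however, the joint policy is a product of individual policies. The problem is then nonconvex, and the iteration can stop at a suboptimal equilibrium.

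In this paper, we show that the iteration over product policies reaches a globally optimal policy whenever

$$\omega<\omega_0:=\Delta\Big/\left(\frac{\log|A|}{1-\gamma}+d\log\frac{2|A|}{1-\gamma}\right).\tag{1}$$

Here $\Delta$ is the action gap, and the integer $d$ measures incompatible ties among optimal joint actions. Every finite game has $\omega_0>0$, and almost every reward function has $d=0$. The coefficient stays fixed throughout, and no value decomposition is assumed. The main step is an entropy argument showing that a Nash equilibrium is either optimal or loses at least $\Delta/(d+1)$.

We also derive convergence rates and give three games that show how tight the results are. One of them shows that a condition on $\omega$ is necessary: without one, the bound $B$ cannot be lowered by more than $\omega\log4$ for product policies.

## 2 Related Work

**MARL.** General guarantees for product policies mostly concern Nash equilibria. Zhong et al. (2023) prove that sequential trust-region updates improve monotonically and have Nash limit points. Zhang et al. (2021) give an explicit region of attraction for a strict equilibrium under gradient play. This is the closest result we know to our gap theorem, which also covers non-strict optima. Chen et al. (2022) bound the price of anarchy under a smoothness assumption. Global optimality has been obtained by letting agents condition on earlier agents' actions during training (Ye et al., 2022; Zhao et al., 2023). Zhang et al. (2026) study global convergence for an entropy-regularized networked objective. Li (2026) notes that a KL-regularized step over product policies has a closed-form global solution when the advantage is additive.

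**Regularization.** For one agent, Neu et al. (2017) interpret divergence regularization as mirror descent on occupancy measures. Li & Wei (2026) prove policy convergence for a broad class of mirror descent methods. Müller & Cayci (2024) show that the error of entropy regularization is exponentially small in $1/\omega$, with bounds that match up to a polynomial factor. These results optimize over the full action simplex. For nonconvex proximal methods, Łojasiewicz inequalities give convergence to critical points, at rates determined by an exponent that is usually unknown (Attouch & Bolte, 2009; see Baqué et al., 2015, for product distributions). Our rate proof follows that pattern, but it establishes the descent inequality directly and with the optimal exponent.

## 3 Preliminaries

**Cooperative Markov game.** There are $n$ agents, a finite state space $S$, a finite joint action space $A=\prod_iA_i$, transitions $P$, a shared reward $r$, and a discount factor $\gamma\in[0,1)$. As in the analysis of Su & Lu (2022), policies depend on the state. Let $\mathcal P$ be the set of product distributions on $A$. A *policy* always satisfies $\pi(\cdot|s)\in\mathcal P$. Deterministic policies are products, so this class attains the optimal values $V^*$ and $Q^*$.

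Optimization over all joint distributions, which the proofs of Su & Lu use, is the case $n=1$ with $A_1=A$. Our results thus cover both readings of their iteration.

We write $\langle p,f\rangle=\sum_ap(a)f(a)$ and $Pv(s,a)=\sum_{s'}P(s'|s,a)v(s')$. KL divergence is denoted by $D$ and entropy by $\mathcal H$.

**Action gap.** Let $c(s,a)=V^*(s)-Q^*(s,a)\ge0$, and let $U_s=\{a:c(s,a)=0\}$ be the set of optimal joint actions. We exclude the trivial case $c\equiv0$ and let $\Delta$ be the smallest positive value of $c$.

**Tie degree.** Let $U_{s,i}$ be the projection of $U_s$ on $A_i$, and let $\bar U_s=\prod_iU_{s,i}$. An element of $\bar U_s\setminus U_s$ is a miscoordination: each agent plays part of some optimal action, but the combination is not optimal. Define

$$d=\max_s\ \min_j\ \max_{a'\in\bar U_s\setminus U_s}\big|\{a\in U_s:a_j=a'_j\}\big|,$$

where an empty maximum is $0$. Then $d=0$ exactly when every $U_s$ is a product set. In particular, $d=0$ if $n=1$ or if optimal actions are unique, and the latter holds for all rewards outside finitely many hyperplanes. In general, $d+1\le|A|/\max_i|A_i|$.

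## 4 Method

We first describe the iteration and its limit points. We then prove the equilibrium gap and use it to remove the bias. Finally, we give rates and treat linear value decomposition. The proofs are collected in Appendix A.

### 4.1 Divergence Policy Iteration

For a target policy $\rho$ with full support, let

$$V^\pi_\rho(s)=\mathbb E_\pi\Big[\sum_{l\ge0}\gamma^l\Big(r(s_l,a_l)-\omega\log\frac{\pi(a_l|s_l)}{\rho(a_l|s_l)}\Big)\,\Big|\,s_0=s\Big],\qquad Q^\pi_\rho=r+\gamma PV^\pi_\rho.$$

Fix $\omega>0$ and $\tau\in(0,1]$. Starting from the uniform policy $\rho^1$, the iteration is

$$\pi^t\in\arg\max_\pi V^\pi_{\rho^t}\ \text{ (at all states)},\qquad \rho_i^{t+1}=(1-\tau)\rho_i^t+\tau\pi_i^t.\tag{2}$$

Any maximizer may be chosen. The case $\tau=1$ is the main iteration of Su & Lu, and $\tau<1$ gives a moving-average target.

It is convenient to work with losses. Define

$$\Gamma_\rho v(s)=\min_{p\in\mathcal P}\big\{\langle p,(c+\gamma Pv)(s,\cdot)\rangle+\omega D(p\|\rho(\cdot|s))\big\},\tag{3}$$

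and set

$$w^t=V^*-V^{\pi^t}_{\rho^t},\quad W_t=\|w^t\|_\infty,\quad C^t=c+\gamma Pw^t,\quad k^t(s)=D(\pi^t(\cdot|s)\|\rho^t(\cdot|s)).$$

Let $C_i^t(s,a_i)$ be the mean of $C^t(s,a)$ when the other agents follow $\pi^t$.

**Lemma 1 (Monotonic Improvement).** The iteration is well defined and its policies have full support. The function $w^t$ is the fixed point of $\Gamma_{\rho^t}$, and $\pi^t$ attains the corresponding minimum in (3). Moreover:

(a) $0\le V^*-V^{\pi^t}\le w^t\le V^*-V^{\pi^t}+\frac{\omega}{1-\gamma}\|k^t\|_\infty$.

(b) For nonempty product sets $R_s\subseteq U_s$, we have $W_t\le\frac{\omega}{1-\gamma}\max_s\log\frac1{\rho^t(R_s|s)}$. In particular, $W_1\le B$.

(c) $w^{t+1}\le w^t-\tau\omega k^t$.

(d) $\pi_i^t(a_i|s)\propto\rho_i^t(a_i|s)\,e^{-C_i^t(s,a_i)/\omega}$, and $\pi_i^t(a_i|s)\le\rho_i^t(a_i|s)\,e^{(w^t(s)-C_i^t(s,a_i))/\omega}$.

By (a) and (c), $w^t$ decreases to a limit $w\ge0$, $k^t\to0$, and $V^*-V^{\pi^t}\to w$. Hence the *bias*

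$$b=\lim_{t\to\infty}\|V^*-V^{\pi^t}\|_\infty=\|w\|_\infty$$

exists. Part (b) gives $b\le B$, which is the bound of Su & Lu.

### 4.2 Limit Policies

Call a policy $\pi$ *balanced* if

$$\mathbb E_{a\sim\pi(\cdot|s)}[Q^\pi(s,a)\mid a_i]=V^\pi(s)\quad\text{whenever }\pi_i(a_i|s)>0.$$

Every policy that is a Nash equilibrium from all initial states is balanced.

**Lemma 2 (Limit Policy).** Let $\bar\pi$ be a limit point of $(\pi^t)$. Then $V^*-V^{\bar\pi}=w$, the policy $\bar\pi$ is balanced, and

$$Q^{\bar\pi}(s,a)-V^{\bar\pi}(s)\le\omega\log\frac1{\bar\pi(a|s)}\quad\text{whenever }\bar\pi(a|s)>0.\tag{4}$$

To remove the bias, we must therefore exclude balanced policies whose loss is small but positive.

### 4.3 Equilibrium Gap

Balanced policies are critical points on faces of the policy space, so the semialgebraic Sard theorem already separates their losses from zero by some unspecified amount. To find the sharp amount, we use the fact that the logarithm of a product distribution is additive.

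**Lemma 3 (Entropy Comparison).** Let $p\in\mathcal P$, and let $h:A\to\mathbb R$ satisfy $\mathbb E_p[h\mid a_i]=0$ whenever $p_i(a_i)>0$. Suppose $\epsilon=\frac12\mathbb E_p|h|>0$. Then $\mu_\pm=p\max(\pm h,0)/\epsilon$ are probability distributions, and for every agent $j$,

$$\mathbb E_{\mu_+}\log|h|\le\mathbb E_{\mu_-}\log|h|+\mathcal H_{\mu_-}(a\mid a_j).$$

Applying the lemma at the state with the largest loss gives the following theorem.

**Theorem 1 (Equilibrium Gap).** Every balanced policy $\pi$ satisfies

$$V^\pi=V^*\qquad\text{or}\qquad\|V^*-V^\pi\|_\infty\ge\frac{\Delta}{d+1}.$$

The bound involves neither the horizon, the number of states, nor the range of the rewards. Proposition 3 shows that it is attained. It also applies beyond DMAC. Any method that improves the value in every state and has a balanced limit point converges to $V^*$ once its loss falls below $\Delta/(d+1)$.

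### 4.4 Exact Optimality

Combining the entropy comparison with (4) gives our main result.

**Theorem 2 (Exact Optimality).** For every $\omega>0$ and $\tau\in(0,1]$, either $b=0$ or

$$\max\Big\{\frac{\Delta}{d+1},\ \Delta-d\,\omega\log\frac{2|A|}{1-\gamma}\Big\}\le b\le\frac{\omega}{1-\gamma}\log|A|.$$

In particular, $V^{\pi^t}\to V^*$ whenever $\omega<\omega_0$, and also whenever $(d+1)B<\Delta$.

The proof uses the target update only through the inequality

$$\log\rho^{t+1}\ge(1-\tau)\log\rho^t+\tau\log\pi^t,\tag{5}$$

which follows from concavity of the logarithm. Theorem 2 therefore also holds if the target averages joint distributions or tabular softmax logits.

Very small gaps can be treated as ties, so they do not make the result vacuous.

**Corollary 1 (Near Ties).** For $0\le\delta<\max c$, let $\Delta_\delta$ be the smallest value of $c$ above $\delta$. Let $d_\delta$ be the tie degree computed from the sets $\{a:c(s,a)\le\delta\}$. If $(d_\delta+1)B<\Delta_\delta$, then $b\le\delta/(1-\gamma)$.

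### 4.5 Convergence Rates

We next bound the loss of each iterate and show that the policies themselves converge.

**Theorem 3 (Rates).**

(a) If $d=0$ and $\omega<\omega_0$, then for all $t\ge1$,

$$\|V^*-V^{\pi^t}\|_\infty\le\frac{\omega\log|A|}{1-\gamma}\Big(1-\tau+\tau e^{-(\Delta-B)/\omega}\Big)^{t-1}.$$

(b) If $n\ge2$ and $b=0$, then $\pi^t$ and $\rho^t$ converge to the same optimal policy, and

$$\|V^*-V^{\pi^t}\|_\infty=O\big(t^{-n/(n-1)}\big).$$

Part (a) multiplies the earlier bound by an explicit geometric factor. Part (b) allows arbitrary ties, and its constant may depend on the game and the run.

### 4.6 Linear Value Decomposition

Su & Lu also consider critics with a linear value decomposition (LVD). In that case no threshold is needed.

**Proposition 1 (Exact Optimality with LVD).** Suppose every $Q^{\pi^t}_{\rho^t}(s,\cdot)$ is a sum of functions of individual actions, as is automatic for $n=1$. Then for every $\omega>0$ and every $s$,

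$$\sum_{t\ge1}\big(V^*(s)-V^{\pi^t}(s)\big)\le\frac B\tau,\qquad\|V^*-V^{\pi^t}\|_\infty\le\frac{B}{\tau t}.$$

If $n=1$, the policies converge and $\|V^*-V^{\pi^t}\|_\infty=\Theta\big((1-\tau+\tau e^{-\Delta/\omega})^t\big)$.

The proof adapts the usual telescoping argument for proximal methods (Chen & Teboulle, 1993). For $n=\tau=1$, the iterate $\pi^t$ is the entropy-regularized optimum with coefficient $\omega/t$. In that case, convergence and the rate up to a polynomial factor already follow from Müller & Cayci (2024).

## 5 Didactic Examples

We examine the tightness of the results on three games with $n\ge2$. Each has a state $s_0$ and an absorbing state with zero reward. Unless stated otherwise, an action at $s_0$ has reward zero and leads to the absorbing state. In all three games $V^*=0$ and $c=-r$.

### 5.1 The Horizon Term

The first game is a sequential variant of the penalty games of Claus & Boutilier (1998). Let $|A_1|,|A_2|\ge2$. The action $\mathbf 1=(1,\dots,1)$ has reward zero and stays at $s_0$. Actions with $a_1\ne1$ and $a_2\ne1$ are called *safe* and have reward $-\Delta$. All other actions have reward $-M$.

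**Proposition 2.** Let $0<\Delta<B-\omega\log4$ and $\tau\in(0,1]$. For all sufficiently large $M$, this game has action gap $\Delta$, tie degree $0$, and bias $b\ge\Delta$.

For $d=0$, our condition $\Delta>B$ is therefore optimal up to the additive term $\omega\log4$. Also, no bound valid for all games can be smaller than $B-\omega\log4$.

### 5.2 The Tie Term

Let $A_i=\{1,\dots,m\}$ with $m\ge2$. The reward is $-\Delta$ when all agents choose the same action. Here $d+1=m^{n-1}$.

**Proposition 3.** If $\omega>8\sqrt n\,\Delta/(d+1)$, then every iterate is uniform and $b=\Delta/(d+1)$.

By Lemma 2 the uniform policy is balanced, so Theorem 1 holds with equality. Taking $n=2$ covers every $d\ge1$.

Now let $\Lambda$ be the supremum of $\Delta/\omega$ over all runs with positive bias, for $n$ agents with $m$ actions each and fixed $\gamma,\tau$. Theorem 2 and the two propositions give

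$$\max\Big\{\frac{\log|A|}{1-\gamma}-\log4,\ \frac{m^{n-1}}{8\sqrt n}\Big\}\le\Lambda\le\frac{\log|A|}{1-\gamma}+m^{n-1}\log\frac{2|A|}{1-\gamma}.$$

The ratio of the two sides tends to $1$ as $\gamma\to1$. It is always $O(\log^{3/2}|A|)$, as one sees from $x\log y\le x\log x+y$ with $x=m^{n-1}$ and $y=1/(1-\gamma)$.

### 5.3 The Rate

Let $A_i=\{0,1\}$, and let the reward be $-\Delta$ at $\mathbf 1$ only.

**Proposition 4.** If $\tau=1$ and $\omega>n\Delta/4$, then $\|V^*-V^{\pi^t}\|_\infty=\Theta(t^{-n/(n-1)})$.

The exponent in Theorem 3(b) thus cannot be improved under its hypothesis $b=0$. On the same game, correlated policies converge geometrically by Proposition 1.

## 6 Conclusion

Below an explicit threshold on the coefficient, the moving target of DMAC removes the whole regularization bias, even with product policies. This is because non-optimal equilibria cannot lie close to the optimum. A polylogarithmic gap remains in the tie term of the threshold. Like the theorem they improve, our results assume state-dependent policies and exact solutions of the regularized problems, so they do not cover the sampled neural implementation.

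## A Proofs

We use Pinsker's inequality and the standard bounds

$$\sum_a(\sqrt{p(a)}-\sqrt{q(a)})^2\le D(p\|q)\le\sum_a\frac{(p(a)-q(a))^2}{q(a)}.$$

We also use the Gibbs formula. Over all distributions $p$, the function $\langle p,f\rangle+\omega D(p\|q)$ has the unique minimizer $qe^{-f/\omega}/Z$, where $Z$ is the normalizer, and its minimum is $-\omega\log Z$.

### A.1 Lemma 1

Let $\rho$ have full support. Since $\mathcal P$ is compact, the minimum in (3) is attained. Let $\Gamma_\rho^\pi$ be the operator obtained by putting $p=\pi(\cdot|s)$ in (3). Both operators are monotone $\gamma$-contractions, and $\Gamma_\rho\le\Gamma_\rho^\pi$. The Bellman equation shows that the fixed point of $\Gamma_\rho^\pi$ is $V^*-V_\rho^\pi$. Hence the fixed point of $\Gamma_\rho$ lies below every $V^*-V_\rho^\pi$, with equality exactly when $\pi$ attains the minimum at all states. Iterating the operator also gives

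$$\Gamma_{\rho^t}v\le v\quad\Longrightarrow\quad w^t\le\Gamma_{\rho^t}v\le v.\tag{6}$$

(a) The difference $w^t-(V^*-V^{\pi^t})$ is the expected discounted sum of $\omega k^t$ under $\pi^t$.

(b) Condition $\rho^t(\cdot|s)$ on $R_s$. The result is a product distribution on which $c$ vanishes, and its divergence from the target is $-\log\rho^t(R_s|s)$. Compare $\pi^t$ with this policy. For $t=1$, take singletons.

(c) By (5), $D(\pi^t(\cdot|s)\|\rho^{t+1}(\cdot|s))\le(1-\tau)k^t(s)$. Using $\pi^t$ in (3) gives $\Gamma_{\rho^{t+1}}w^t\le w^t-\tau\omega k^t$. Now apply (6).

(d) With the other agents fixed, $\pi_i^t$ minimizes $\langle p_i,C_i^t\rangle+\omega D(p_i\|\rho_i^t)$. Thus $\pi_i^t=\rho_i^te^{-C_i^t/\omega}/Z_i$. The value $w^t(s)$ equals $-\omega\log Z_i$ plus the other agents' nonnegative divergence terms, so $1/Z_i\le e^{w^t(s)/\omega}$. This formula also shows that full support passes from $\rho^t$ to $\pi^t$ and $\rho^{t+1}$. ∎

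### A.2 Lemma 2

Take a subsequence along which $\pi^t\to\bar\pi$. Since $k^t\to0$, Pinsker's inequality gives $\rho^t\to\bar\pi$ along it. Values are continuous in the policy, so $V^*-V^{\bar\pi}=w$.

Fix $s$ and set

$$h(a)=V^{\bar\pi}(s)-Q^{\bar\pi}(s,a)=c(s,a)+\gamma Pw(s,a)-w(s).$$

Let $p\in\mathcal P$ have support inside that of $\bar\pi(\cdot|s)$. Passing to the limit in $w^t(s)\le\langle p,C^t(s,\cdot)\rangle+\omega D(p\|\rho^t(\cdot|s))$ yields

$$\langle p,h\rangle+\omega D(p\|\bar\pi(\cdot|s))\ge0.$$

Taking $p$ to be a point mass gives (4).

Next let $\bar\pi_i(a_i|s)>0$, and obtain $p$ from $\bar\pi(\cdot|s)$ by replacing its $i$th factor with $(1-\eta)\bar\pi_i+\eta\delta_{a_i}$. Since $\mathbb E_{\bar\pi}h=0$, the inequality reads $\eta\,\mathbb E_{\bar\pi}[h\mid a_i]+O(\eta^2)\ge0$. So all these conditional means are nonnegative. Their average under $\bar\pi_i$ is zero, and therefore each of them is zero. ∎

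### A.3 Lemma 3

Since $\mathbb E_ph=0$, both $\mu_+$ and $\mu_-$ have mass one. The condition $\mathbb E_p[h\mid a_i]=0$ says that they have the same marginal on each $A_i$. On the support of $p$ we have $\log p(a)=\sum_i\log p_i(a_i)$, and so

$$\mathbb E_{\mu_+}\log p=\mathbb E_{\mu_-}\log p.$$

On the support of $\mu_\pm$ we have $\log|h|=\log\mu_\pm-\log p+\log\epsilon$. Therefore

$$\mathbb E_{\mu_+}\log|h|-\mathbb E_{\mu_-}\log|h|=\mathcal H(\mu_-)-\mathcal H(\mu_+)=\mathcal H_{\mu_-}(a\mid a_j)-\mathcal H_{\mu_+}(a\mid a_j).$$

The second equality uses the common marginal on $A_j$. Conditional entropy is nonnegative, which proves the claim. ∎

### A.4 Theorem 1

Let $v=V^*-V^\pi\ge0$ and $\ell=\|v\|_\infty$. It suffices to treat $0<\ell<\Delta$. Choose $s$ with $v(s)=\ell$, and put $p=\pi(\cdot|s)$ and

$$h(a)=V^\pi(s)-Q^\pi(s,a)=c(s,a)+\gamma Pv(s,a)-\ell.$$

Because $0\le Pv\le\ell$,

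$$-\ell\le h\le-(1-\gamma)\ell<0\ \text{ on }U_s,\qquad h\ge\Delta-\ell>0\ \text{ off }U_s.\tag{7}$$

Since $\pi$ is balanced, Lemma 3 applies, and $\mu_-$ is supported on $U_s$.

Take any $a_i$ with $p_i(a_i)>0$. The function $h$ has no zeros, and its conditional mean given $a_i$ is zero. So the support of $p$ contains both an optimal and a non-optimal joint action with this coordinate. The optimal ones show that $\operatorname{supp}p\subseteq\bar U_s$. The non-optimal ones then show that each such $a_i$ is a coordinate of an element of $\bar U_s\setminus U_s$. In particular, $d\ge1$.

Let $j$ attain the minimum at $s$ in the definition of $d$. By the preceding paragraph, every $a_j$ with $p_j(a_j)>0$ occurs in at most $d$ elements of $U_s$. Hence $\mathcal H_{\mu_-}(a\mid a_j)\le\log d$. Lemma 3, (7) and Jensen's inequality give

$$\Delta-\ell\le d\,\exp\big(\mathbb E_{\mu_-}\log|h|\big)\le d\,\mathbb E_{\mu_-}|h|.\tag{8}$$

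Finally, $|h|\le\ell$ on $U_s$, so $\Delta\le(d+1)\ell$. ∎

### A.5 Theorem 2 and Corollary 1

Lemma 1 gives $b\le B$. Let $L=\log\frac{2|A|}{1-\gamma}$. Both lower bounds are trivial if $b\ge\Delta$, so suppose $0<b<\Delta$. By Lemma 2, the argument of A.4 applies to a limit point $\bar\pi$, with $\ell=b$. It gives $b\ge\Delta/(d+1)$ and $d\ge1$. We keep its notation and show that $\Delta-b\le d\omega L$.

If $\Delta-b<(1-\gamma)b$, then $\Delta-b<(1-\gamma)B=\omega\log|A|\le d\omega L$.

Otherwise, (7) gives $|h|\ge(1-\gamma)b$ everywhere, so $\epsilon\ge(1-\gamma)b/2$. On the support of $\mu_-$ we have $|h|\le b$, and thus $\mu_-(a)\le2p(a)/(1-\gamma)$. By (4),

$$\mathbb E_{\mu_-}|h|\le\omega\,\mathbb E_{\mu_-}\log\frac1p\le\omega\Big(\mathcal H(\mu_-)+\log\frac2{1-\gamma}\Big)\le\omega L.$$

Inequality (8) now gives $\Delta-b\le d\omega L$.

Consequently, $b>0$ implies both $\Delta\le(d+1)B$ and $\Delta\le B+d\omega L$. The latter is equivalent to $\omega\ge\omega_0$. This proves Theorem 2.

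For the corollary, suppose $b>\delta/(1-\gamma)$, and define $h$ as before. Where $c(s,a)\le\delta$, we have $-b\le h\le\delta-(1-\gamma)b<0$. Elsewhere, $h\ge\Delta_\delta-b>0$. The argument of A.4, with $\{a:c(s,a)\le\delta\}$ in place of $U_s$, gives $\Delta_\delta\le(d_\delta+1)b\le(d_\delta+1)B$. This contradicts the hypothesis. ∎

### A.6 Theorem 3

**Part (a).** Here $B<\Delta$. Let $\lambda=1-\tau+\tau e^{-(\Delta-B)/\omega}<1$. Fix $s$ and put $x_i^t=\rho_i^t(A_i\setminus U_{s,i}|s)$. For $a_i\notin U_{s,i}$ we have $C_i^t(s,a_i)\ge\Delta$. Lemma 1(d) and $w^t\le B$ therefore give $x_i^{t+1}\le\lambda x_i^t$.

The function $-\log(1-x)$ is increasing and convex, and it vanishes at zero. Since $U_s=\prod_iU_{s,i}$,

$$\log\frac1{\rho^t(U_s|s)}=-\sum_i\log(1-x_i^t)\le-\lambda^{t-1}\sum_i\log(1-x_i^1)\le\lambda^{t-1}\log|A|.$$

Apply Lemma 1(a) and (b) with $R_s=U_s$.

**Part (b).** We have $W_t\to0$, and $W_t>0$ by full support. Fix $t$ and set

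$$W=W_t,\qquad\theta=(W/\Delta)^{1/n},\qquad\sigma=\sum_i|A_i|.$$

Suppose that $\sigma\theta\le1/4$ and $0<\eta\le\tau^2/(2n+2)$, and let $\beta=1-\eta/4$. At a fixed state $s$, abbreviate $\pi^t,\rho^t,\rho^{t+1},k^t$ to $\pi,\rho,\rho',k$. Expectations below are under $\pi$.

*Step 1: a trial distribution.* Let $N(a)$ count the agents with $\pi_i(a_i)\le\theta$, so that $\mathbb EN\le\sigma\theta$. Since $\langle\pi,c\rangle\le W$, every $a\notin U_s$ has $\pi(a)\le\theta^n$, and hence $N(a)\ge1$. Define

$$p=\pi e^{-\eta N}/Z,\qquad u=p/\pi-1,$$

where $Z$ is the normalizer. The distribution $p$ is a product because $N$ is additive. We have $1-\eta\sigma\theta\le Z\le1$, so

$$|u|\le2\eta(N+\sigma\theta)\le2(n+1)\eta\le\tau,\qquad\mathbb E|u|\le4\sigma\eta\theta,\qquad\mathbb Eu^2\le8(n+1)\sigma\eta^2\theta.$$

Since $e^{-\eta}\le1-\eta/2\le\beta^2$ and $Z\ge\beta$, we have $p\le\beta\pi$ off $U_s$. Thus

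$$\langle p,c\rangle\le\beta\langle\pi,c\rangle,\qquad\langle p,Pw^t\rangle\le\langle\pi,Pw^t\rangle+4\sigma\eta\theta W.\tag{9}$$

*Step 2: its divergence from the next target.* The vector $q=\pi(1-u/\tau)$ is a probability distribution, and

$$0\le D(q\|\rho)=D(q\|\pi)+k-\tau^{-1}\mathbb E[u\log(\pi/\rho)].$$

As $D(q\|\pi)\le\mathbb Eu^2/\tau^2$, we obtain $\mathbb E[u\log(\pi/\rho)]\le\tau k+\mathbb Eu^2/\tau$. By (5) and $D(p\|\pi)\le\mathbb Eu^2$,

$$D(p\|\rho')\le D(p\|\pi)+(1-\tau)\big(k+\mathbb E[u\log(\pi/\rho)]\big)\le(1-\tau^2)k+\frac{\mathbb Eu^2}{\tau}\le\beta k+\frac{\mathbb Eu^2}\tau.\tag{10}$$

*Step 3: descent.* Let $K=8(n+1)\sigma\max\{1,\omega/\tau\}/(1-\gamma)$ and $z=K\eta\theta(\eta+W)$. Recall that $w^t(s)=\langle\pi,c+\gamma Pw^t\rangle+\omega k$. Using (9) and (10) at every state gives

$$\Gamma_{\rho^{t+1}}(\beta w^t)\le\beta w^t+(1-\gamma)z.$$

Hence $\Gamma_{\rho^{t+1}}(\beta w^t+z)\le\beta w^t+z$, and (6) yields $W_{t+1}\le\beta W+z$.

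Now choose

$$\eta=\frac{W}{16K\theta}=\frac{\Delta^{1/n}}{16K}W^{\alpha},\qquad\alpha=1-\frac1n>0.$$

For all large $t$, the conditions on $\theta$ and $\eta$ hold, and $K\theta\le1/16$. Then $z\le\eta W/8$, so

$$W_{t+1}\le W_t(1-\kappa W_t^\alpha),\qquad\kappa=\frac{\Delta^{1/n}}{128K}.$$

Using $(1-x)^{-\alpha}\ge1+\alpha x$, we get $W_{t+1}^{-\alpha}\ge W_t^{-\alpha}+\alpha\kappa$. Therefore $W_t=O(t^{-n/(n-1)})$, and Lemma 1(a) gives the stated rate.

*Step 4: convergence of the policies.* By Pinsker's inequality, Cauchy–Schwarz and Lemma 1(c),

$$\sum_{t=T}^{2T-1}\|\rho_i^{t+1}(\cdot|s)-\rho_i^t(\cdot|s)\|_1\le\sum_{t=T}^{2T-1}\sqrt{2k^t(s)}\le\sqrt{\frac{2TW_T}{\tau\omega}}=O\big(T^{-1/(2n-2)}\big).$$

These bounds are summable over $T=1,2,4,\dots$, so $\rho^t$ converges. Since $k^t\to0$, the sequence $\pi^t$ has the same limit. This limit is optimal because $b=0$. ∎

### A.7 Proposition 1

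The function $C^t(s,\cdot)=V^*(s)-Q^{\pi^t}_{\rho^t}(s,\cdot)$ is additive. The Gibbs minimizer over all joint distributions is therefore a product, and it must equal $\pi^t(\cdot|s)$. This gives

$$\omega\log\frac{\pi^t(a|s)}{\rho^t(a|s)}=w^t(s)-\gamma Pw^t(s,a)-c(s,a).\tag{11}$$

Choose $a_s\in U_s$ and let $v=\sum_{t\le T}w^t$. Summing (11) and using (5),

$$v(s)-\gamma Pv(s,a_s)\le\frac\omega\tau\log\frac{\rho^{T+1}(a_s|s)}{\rho^1(a_s|s)}\le\frac\omega\tau\log|A|.$$

At a state that maximizes $v$, this implies $\|v\|_\infty\le B/\tau$. Monotonicity gives $Tw^T\le v$. Both displayed claims now follow from Lemma 1(a).

Let $n=1$. By (2) and (11), the ratio $\rho^{t+1}(a|s)/\rho^t(a|s)$ is within a factor $e^{\pm W_t/\omega}$ of

$$\lambda_{s,a}=1-\tau+\tau e^{-c(s,a)/\omega}.$$

Since $\sum_tW_t\le|S|B/\tau$, the sequence $\rho^t(a|s)/\lambda_{s,a}^t$ has a finite positive limit. By (11), so does $\pi^t(a|s)/\lambda_{s,a}^t$. In particular, the policies converge. Finally, $\|V^*-V^{\pi^t}\|_\infty$ lies between $\max_s\langle\pi^t(\cdot|s),c(s,\cdot)\rangle$ and $1/(1-\gamma)$ times this quantity, which gives the rate. ∎

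### A.8 Proposition 2

At the absorbing state $w^t=0$, so we work at $s_0$ and omit it from the notation. Take $M>B$. Using the uniform distribution on safe actions in (3) gives

$$w^t\le w^1\le\Delta+\omega\log4<B.\tag{12}$$

So under $\pi^t$, the actions with reward $-M$ have total probability at most $B/M$.

Write $x_i=\pi_i^t(1)$. We prove by induction that $\rho^t(\mathbf 1)\le1/|A|$ and $x_1,x_2<1/2$. The first inequality holds at $t=1$. Assume it holds at time $t$. None of the requirements on $M$ below depends on $t$.

Suppose $x_1\ge1/2$. Then the safe actions have probability $(1-x_1)(1-x_2)\le x_1(1-x_2)\le B/M$. Hence $y=\pi^t(\mathbf 1)\ge1-2B/M$. The data-processing inequality gives $k^t\ge y\log|A|-\mathcal H(y,1-y)$. Since $w^t\ge\gamma yw^t+\omega k^t$,

$$w^t\ge\omega\,\frac{y\log|A|-\mathcal H(y,1-y)}{1-\gamma y}.$$

The right side tends to $B$ as $y\to1$, which contradicts (12) for large $M$. So $x_1<1/2$, and likewise $x_2<1/2$.

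It follows that $C_i^t(1)\ge M/2$ for $i=1,2$. By Lemma 1(d), these two agents satisfy $x_i\le\xi\rho_i^t(1)$, where $\xi=e^{(B-M/2)/\omega}$.

An agent $i\ge3$ affects $C^t$ only when $a_1=a_2=1$, and then by at most $M$. The values of $C_i^t$ thus differ by at most $M\xi^2$, and Lemma 1(d) gives $x_i\le e^{M\xi^2/\omega}\rho_i^t(1)$. Therefore

$$\frac{\rho^{t+1}(\mathbf 1)}{\rho^t(\mathbf 1)}\le(1-\tau+\tau\xi)^2e^{nM\xi^2/\omega}.$$

The right side tends to $(1-\tau)^2<1$ as $M\to\infty$. This completes the induction.

Thus $\pi^t(\mathbf 1)<1/4$ for all $t$, and $b\ge3\Delta/4>0$. The optimal sets are $\{\mathbf 1\}$ and $A$, so $d=0$. Theorem 2 now gives $b\ge\Delta$. ∎

### A.9 Proposition 3

Let $\rho$ be uniform. For $p\in\mathcal P$, put $f_i(x)=mp_i(x)$, and let $\mathbb E$ average over one uniform $x\in\{1,\dots,m\}$. The objective in (3) at $s_0$ is

$$\frac{\Delta}{d+1}\,\mathbb E\prod_if_i+\omega D(p\|\rho).$$

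Set $u_i=\sqrt{f_i}-1$ and $G=\sum_iu_i^2$.

Where $G\le1/4$, the inequality $\log(1+u)\ge u-u^2$ for $|u|\le1/2$ gives

$$\prod_if_i\ge1+2\sum_i\log(1+u_i)\ge1+2\sum_iu_i-2G.$$

Where $G>1/4$, we have $1+2\sum_iu_i\le1+2\sqrt{nG}\le(4+4\sqrt n)G$. So in both cases,

$$\prod_if_i\ge1+2\sum_iu_i-(4+4\sqrt n)G.$$

From $\mathbb Ef_i=1$ we get $2\mathbb Eu_i=-\mathbb Eu_i^2$. Also $\mathbb EG\le\sum_iD(p_i\|\rho_i)=D(p\|\rho)$. For $n\ge2$ it follows that

$$\mathbb E\prod_if_i\ge1-(5+4\sqrt n)\,\mathbb EG\ge1-8\sqrt n\,D(p\|\rho).$$

Under the hypothesis on $\omega$, the unique minimizer is $p=\rho$. The iteration therefore stays uniform, and its loss at $s_0$ is $\Delta/(d+1)$. ∎

### A.10 Proposition 4

View the objective in (3) at $s_0$ as a function of the probabilities $p_i(1)\in(0,1)$. Its Hessian has diagonal entries at least $4\omega$ and off-diagonal entries in $[0,\Delta]$. It is strictly diagonally dominant, so the objective is strictly convex and its minimizer is unique.

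By symmetry and induction, all agents use the same probability $x_t=\pi_i^t(1)$. With $x_0=1/2$, Lemma 1(d) gives

$$\log\frac{x_{t-1}}{1-x_{t-1}}-\log\frac{x_t}{1-x_t}=\frac\Delta\omega x_t^{n-1}.$$

The sequence decreases, and this equation excludes a positive limit. By the mean value theorem, $\log(x_{t-1}/x_t)=(1+o(1))\frac\Delta\omega x_t^{n-1}$. Hence

$$x_t^{1-n}-x_{t-1}^{1-n}\to(n-1)\Delta/\omega.$$

Thus $x_t=\Theta(t^{-1/(n-1)})$, and the loss is $\Delta x_t^n=\Theta(t^{-n/(n-1)})$. ∎
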